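# Unique equilibrium in multi-asset markets with flexible Gaussian attention

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper solves the Gaussian $N$-asset noisy rational expectations model in which mean-variance investors choose arbitrary linear Gaussian signals under a mutual information constraint. We allow any correlations, any mean supply, any capacities, and finitely many investor types. Equilibrium exists, and all equilibria with continuous prices and single-valued demands have the same aggregate attention and the same price function. We construct this equilibrium, including the case in which otherwise identical investors must follow different signals. The market's pricing errors solve a single static rational inattention tracking problem. With fixed capacities, the number of factors followed weakly rises with capacity and weakly falls with risk aversion and the scale of payoff risk. We also prove a converse. Among technologies that let each investor pick one signal from a spanning menu that is finite or strictly convex, only the menu induced by mutual information gives uniqueness for every Gaussian supply distribution when $N\ge2$.

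JEL Classification: D82, D83, G12, G14

Keywords: Rational inattention, information acquisition, noisy rational expectations, uniqueness

## 1 Introduction

A theory of attention in financial markets should say which risks investors learn about and what their learning does to prices. When investors design their own signals, both answers depend on a fixed point in matrices. Signals determine what prices reveal, and what prices reveal determines which signals are valuable.

Two simplifications have made this fixed point tractable. Kacperczyk et al. (2016) tie signals to given factors whose payoffs and supplies are independent, so that the problem is diagonal. Mondria (2010) and Fulton (2017) leave the form of signals free and solve for equilibria in which everyone follows the same signal. Such equilibria cease to exist above a critical capacity. Fulton leaves the analytical characterization of the remaining, asymmetric, equilibria as an open problem.

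We solve this problem and show that the aggregate outcome is always unique. As in those papers, payoffs and supplies are Gaussian, investors have mean-variance objectives, prices are observed for free, and private signals are linear and Gaussian. We require prices to be continuous and demands to be single-valued, but we do not assume that prices are linear.

The difficulty is that, in general, no change of basis diagonalizes the equilibrium. Our first step shows that the *subspace* receiving attention can nevertheless be read off the primitives. It is spanned by leading eigenvectors of the second moment of supply, measured in units of payoff risk. On that subspace, a change of variables turns the equilibrium condition into a fixed point of a monotone concave matrix map. This gives uniqueness, a geometrically convergent algorithm, and comparative statics. It also shows that the market as a whole solves a static tracking problem, although no investor does.

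We then ask whether uniqueness survives under other technologies. For two or more assets, and within the class of finite or strictly convex spanning menus of signals, it fails for some supply distribution unless the menu is the one induced by mutual information. In particular, requiring investors to study assets separately can create three equilibria in a market that otherwise has one.

This paper is closest to Fulton (2017, section 5.3), who identifies the relevant eigenvectors in the symmetric case. The trading model is that of Admati (1985). The result that each investor specializes is known from Van Nieuwerburgh and Veldkamp (2009, 2010) and Mondria (2010). Fulton and Miao and Su (2023) establish it for many correlated assets and unrestricted linear signals. Uniqueness of continuous prices under exogenous information is studied for one asset by Breon-Drish (2015) and by Pálvölgyi and Venter (2016), who also construct discontinuous equilibria. Hellwig et al. (2012) relate multiplicity to the information technology in coordination games. We know of no earlier result that gives uniqueness or a characterization for the flexible model with arbitrary covariances and capacities, or the converse.

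## 2 Problem

There are $N$ risky assets with payoffs $\alpha\sim N(a_-,P_-)$ and supplies $z\sim N(\bar z,\Omega_z)$. These vectors are independent and both covariance matrices are positive definite. The riskless gross return is one. We use $\succeq$ and $\succ$ for the positive semidefinite order.

A unit continuum of investors is divided into finitely many types. Investor $j$ has risk tolerance $\rho_j>0$, and $\rho=\int\rho_j\,dj$. She first chooses a signal of any dimension, equal to a linear function of $\alpha$ plus nondegenerate Gaussian noise. The noise is idiosyncratic and averages to zero across investors. She then sees her signal and the price $p$, and trades. With terminal wealth $\omega_j$, her objective is

$$E\big[-\rho_j\ln E(e^{-\omega_j/\rho_j}\mid \text{signal},p)\big]-\gamma_j(\kappa_j),$$

where $\kappa_j$ is the mutual information, in nats, between her signal and $\alpha$. When posteriors are Gaussian, the first term is the usual mean-variance objective.

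The cost $\gamma_j:[0,\infty)\to[0,\infty]$ is nondecreasing and lower semicontinuous, with $\gamma_j(0)=0$ and $e^{-2\kappa}\gamma_j(\kappa)\to\infty$. It need not be convex. The *fixed capacity* case has $\gamma_j=0$ on $[0,\bar\kappa_j]$ and $\gamma_j=\infty$ beyond it.

Write $P_-=LL'$. We replace $\alpha$ and $p$ by $L^{-1}(\alpha-a_-)$ and $L^{-1}(p-a_-)$, and multiply asset quantities by $L'$. Wealth is unchanged. In these coordinates $\alpha\sim N(0,I)$ and supply is $\rho(m+u)$, where

$$u\sim N(0,\Sigma),\qquad \Sigma=\frac{L'\Omega_zL}{\rho^2},\qquad m=\frac{L'\bar z}{\rho}.$$

Let $C=\Sigma+mm'$. A signal is summarized by the precision $K_j\succeq0$ that it adds to the prior. It is equivalent to observing $y_j=K_j\alpha+\varepsilon_j$ with $\varepsilon_j\sim N(0,K_j)$, and $\kappa_j=\frac12\ln|I+K_j|$. *Aggregate attention* is

$$K=\rho^{-1}\int\rho_jK_j\,dj .$$

**Definition 1:** A *price equilibrium* for an integrable profile $(K_j)$ consists of a continuous function $p(\alpha,u)$ and a regular conditional distribution of $\alpha$ given $p$, such that:

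a. At every price in the range of $p$, each investor, after updating on her signal by Bayes' rule, has a unique optimal portfolio.

b. These portfolios clear the market for every $(\alpha,u)$.

An *equilibrium* is a profile and a price equilibrium in which each $K_j$ is optimal given the price function.

## 3 Solution

Two lemmas reduce the problem to a condition on $K$. The price in the first is Admati's, and the second is the specialization result cited above.

**Lemma 1:** Let $\Theta(K)=I+K+K\Sigma^{-1}K$. Every integrable profile has exactly one equilibrium price function,

$$p=\Theta^{-1}\big[(I+K\Sigma^{-1})(K\alpha-u)-m\big].\tag{1}$$

The second moment of excess returns is

$$W(K)\equiv E[(\alpha-p)(\alpha-p)']=\Theta^{-1}(\Theta+K+C)\Theta^{-1}.\tag{2}$$

Up to a term independent of $K_j$, investor $j$'s objective is $\frac{\rho_j}{2}\operatorname{tr}(WK_j)-\gamma_j(\frac12\ln|I+K_j|)$.

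**Lemma 2:** Let $\mu$ be the largest eigenvalue of $W$. Then $K_j$ is optimal if and only if $K_j=k_jv_jv_j'$, where $v_j$ is a unit eigenvector for $\mu$ and

$$k_j\in B_j(\mu)\equiv\arg\max_{k\ge0}\Big\{\tfrac{\rho_j}{2}\mu k-\gamma_j\big(\tfrac12\ln(1+k)\big)\Big\}.$$

We call $\mu$ the value of attention. Averaging the choices in Lemma 2 gives the following condition.

**Definition 2:** A matrix $K\succeq0$ is a *solution at value* $\mu>0$ if

$$W(K)\preceq\mu I,\qquad W(K)K=\mu K.\tag{3}$$

### 3.1 Solution to the equilibrium problem

We first hold $\mu$ fixed and then determine it. Let $d_1\ge\dots\ge d_N>1$ be the eigenvalues of $W(0)=I+C$, with orthonormal eigenvectors $q_i$. Following Fulton, we call the variables $q_i'\alpha$ canonical shocks.

Given $\mu$, let $r$ be the number of indices with $d_i>\mu$. For $r\ge1$ define

$$Q=(q_1,\dots,q_r),\qquad D=\operatorname{diag}(d_1,\dots,d_r),\qquad \Sigma_r=(Q'\Sigma^{-1}Q)^{-1},$$

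and, for $r\times r$ matrices $H\succeq0$,

$$\Phi(H)=\Sigma_r^{1/2}\Big[\big(\Sigma_r^{-1/2}H\Sigma_r^{-1/2}+\tfrac14I\big)^{1/2}-\tfrac12I\Big]\Sigma_r^{1/2},$$

$$T(H)=\mu^{-1/2}\big(D+H+\Phi(H)\big)^{1/2}-I.\tag{4}$$

**Theorem 1:** For each $\mu>0$ there is exactly one solution $K(\mu)$ of (3).

a. If $r=0$, then $K(\mu)=0$. Otherwise $K(\mu)=Q\Phi(H)Q'$, where $H$ is the unique positive semidefinite fixed point of $T$. The iterates $T^n(0)$ increase to $H$ at a geometric rate.

b. The range of $K(\mu)$ is $\operatorname{span}(q_1,\dots,q_r)$, and

$$W(K(\mu))=\sum_{i=1}^N\min\{d_i,\mu\}\,q_iq_i'.\tag{5}$$

c. $K(\mu)$ and $\Theta(K(\mu))$ are continuous and nonincreasing in the semidefinite order. On $(0,d_1]$, $\operatorname{tr}K(\mu)$ decreases strictly from $\infty$ to $0$.

Thus $\operatorname{tr}K(\mu)$ is a downward sloping demand for attention. The corresponding supply is the interval

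$$\mathcal S(\mu)=\Big[\rho^{-1}\!\int\rho_j\min B_j(\mu)\,dj,\ \ \rho^{-1}\!\int\rho_j\max B_j(\mu)\,dj\Big].$$

**Theorem 2:** An equilibrium exists. There is exactly one $\mu^*\in(0,d_1]$ with $\operatorname{tr}K(\mu^*)\in\mathcal S(\mu^*)$, and every equilibrium has aggregate attention $K(\mu^*)$ and the price function (1). With fixed capacities, $\mu^*$ solves

$$\operatorname{tr}K(\mu^*)=k\equiv\rho^{-1}\int\rho_j(e^{2\bar\kappa_j}-1)\,dj.\tag{6}$$

With fixed capacities, therefore, investor heterogeneity affects prices only through the two numbers $\rho$ and $k$.

**Corollary:** In the original coordinates, let $M_0=P_-+\rho^{-2}P_-(\Omega_z+\bar z\bar z')P_-$. The equilibrium second moment of excess returns is the unique solution of

$$\min_{0\prec M\preceq M_0}\ \operatorname{tr}(P_-^{-1}M)+\mu^*\big(\ln|M_0|-\ln|M|\big).$$

This is the static tracking problem of Fulton's Definition 1. The loss matrix is $P_-^{-1}$, and the role of the prior is played by $M_0$, the second moment of pricing errors in an uninformed market. Geometrically, (5) says that competition shortens the longest axes of the pricing error ellipsoid to a common length. It leaves the other axes alone and rotates nothing.

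### 3.2 Comparative statics

Define capacity thresholds $\bar k_i=\operatorname{tr}K(d_i)$, so that $0=\bar k_1\le\dots\le\bar k_N<\infty$.

**Theorem 3:** Suppose capacities are fixed and $k>0$.

a. The equilibrium rank $r$ is the number of indices with $\bar k_i<k$. In the semidefinite order, $K$ and $\Theta$ are nondecreasing in $k$, and $W$ is nonincreasing.

b. Multiplying $P_-$ by a constant greater than one, or dividing all risk tolerances by such a constant, weakly raises every threshold. It therefore weakly lowers $r$.

c. As $k\to\infty$, $K/k\to\Sigma^{1/2}/\operatorname{tr}\Sigma^{1/2}$.

By part (a), the expected excess payoff on the mean supply, $\rho\,m'\Theta^{-1}m$, weakly falls with capacity. Part (b) says that attention narrows to the largest risks when volatility or risk aversion rises. These are the two features by which Kacperczyk et al. (2016) describe recessions, and here the factors are chosen by investors. Part (c) says that the influence of mean supply on attention shares vanishes at high capacity.

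### 3.3 Illustration: rank one case

Suppose $N\ge2$ and investors are identical, with fixed positive capacity. A symmetric equilibrium requires $r=1$, so it exists exactly when $k\le\bar k_2$. If $d_1>d_2$, this threshold is the unique positive root of

$$d_2\theta^2=\theta+k+d_1-1,\qquad \theta=1+k+k^2q_1'\Sigma^{-1}q_1 .$$

Up to the threshold $K=kq_1q_1'$, which is the solution of Mondria and Fulton. Theorem 2 shows that no other equilibrium coexists with it, and Theorem 1 continues it to all higher capacities.

## 4 Representations

The aggregate $K$ is unique, but many assignments of signals to investors can produce it. The next result describes the simplest assignments and shows why diagonal methods do not suffice. Say that the market *decouples* if, in some basis of the assets, the prior covariance, the supply covariance and aggregate attention are all diagonal.

**Theorem 4:** Let the equilibrium $K$ have rank $r\ge1$.

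a. Investors follow at least $r$ distinct linear combinations of payoffs in every equilibrium. In some equilibrium they follow exactly $r$, and these are independent under the prior.

b. There is an equilibrium in which every signal loads on an eigenvector of $C$ if and only if $\Sigma_r$ commutes with $D$.

c. The market decouples if and only if $Km=0$ or $m$ is an eigenvector of $\Sigma$.

The canonical shocks thus determine the subspace that investors study, but for $r\ge2$ they need not be the individual signals. The independent factor structure usually imposed arises from free choice only in the cases listed in (c).

## 5 Applications

### 5.1 Portfolio choice under an independence assumption

Suppose that payoffs are independent and that investors must study assets separately, so that each $K_j$ is diagonal. This is the analogue of the independence assumption of Maćkowiak and Wiederholt (2009). Fulton shows that the restriction makes individual decisions suboptimal. It can also destroy uniqueness.

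Take $N=2$, $P_-=I$ and $\rho_j=1$. Give every investor half a bit of capacity, so that $k=1$, and let

$$\Omega_z=\begin{pmatrix}1/2&2\\2&17/2\end{pmatrix},\qquad \Omega_z^{-1}=\begin{pmatrix}34&-8\\-8&2\end{pmatrix},\qquad \bar z=\begin{pmatrix}120\\0\end{pmatrix}.$$

Each investor studies an asset with the largest $W_{ii}$. If a fraction $x$ studies the first asset, then $K=\operatorname{diag}(x,1-x)$, and (2) gives:

| $x$ | $W_{11}$ | $W_{22}$ | Sign of $W_{11}-W_{22}$ |
|---|---|---|---|
| $0$ | $14401.5$ | $13.5/16$ | $+$ |
| $1/2$ | $14422/64$ | $14686/64$ | $-$ |
| $1$ | $14437.5/1296$ | $9.5$ | $+$ |

So $x=1$ is an equilibrium, and by continuity there are others in $(0,1/2)$ and $(1/2,1)$. The signs persist under small changes in the supply distribution. Without the restriction, Theorem 2 gives the same market a unique equilibrium price function.

### 5.2 Other attention technologies

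**Definition 3:** A *menu* is a compact set $\mathcal V=-\mathcal V$ that spans $\mathbb R^N$. In the associated economy, identical investors each choose one $v\in\mathcal V$ and observe $v'\alpha$ plus standard normal noise, in the normalized coordinates of Section 2.

Let $\mathcal K=\operatorname{conv}\{vv':v\in\mathcal V\}$. By Lemma 1, the equilibrium aggregates are exactly the matrices satisfying

$$K\in\arg\max_{X\in\mathcal K}\operatorname{tr}(W(K)X).\tag{7}$$

Since $W\succ0$, any budget set of precision matrices that contains all the $vv'$ and lies in $\operatorname{conv}(\mathcal K\cup\{0\})$ has the same equilibrium aggregates. Menus therefore cover the standard technologies:

- Fixed mutual information capacity corresponds to the Euclidean ball of radius $\sqrt k$.
- The independence assumption corresponds to the finite menu $\{\pm\sqrt k\,e_i\}$.
- A linear budget $\operatorname{tr}(AK_j)\le1$, with $A\succ0$, corresponds to the ellipsoid $\{v:v'Av\le1\}$.

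**Theorem 5:** Fix $N\ge2$, the prior, the risk tolerance, and a menu that is either finite or a strictly convex body. The equilibrium price function is unique for every $\bar z$ and every $\Omega_z\succ0$ if and only if the menu is a Euclidean ball. Any other such menu has at least two equilibrium price functions for some supply distribution, and at least three if it is strictly convex.

In particular, a linear budget on precision guarantees uniqueness only when its weight matrix, in the original coordinates, is proportional to $P_-$.

Theorem 5 also shows that Theorem 2 does not follow from strategic substitutability in learning. If $\operatorname{tr}[(W(K_1)-W(K_2))(K_1-K_2)]$ were negative for all distinct $K_1,K_2$, then (7) would have at most one solution for every menu.

## 6 Conclusion

With flexible linear Gaussian signals and a mutual information constraint, the multi-asset model has a single aggregate outcome with continuous prices at every capacity. Pricing errors follow from one eigendecomposition and one scalar, and attention follows from a monotone iteration. Among finite and strictly convex menus, no other technology guarantees this determinacy. We have not treated non-Gaussian signals, or menus outside these two classes.

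## 7 Appendix: Proofs

We use the fact that the matrix square root is monotone and concave in the semidefinite order (Bhatia, 1997, chapter V).

### 7.1 Proof of Lemma 1

Consider a price equilibrium, and let $\nu_p$ be the conditional distribution of $\alpha$ given $p$. An investor with signal $y$ chooses $x$ to minimize

$$\int\exp\Big(-\frac{x'(\alpha-p)}{\rho_j}+y'\alpha-\tfrac12\alpha'K_j\alpha\Big)\,\nu_p(d\alpha).$$

After the substitution $x=\rho_j(y+g)$, the signal enters only through the factor $e^{y'p}$. Her unique optimum is therefore $\rho_j(y+g_j(p))$ for some function $g_j$. Market clearing gives

$$\xi\equiv K\alpha-u=m-\rho^{-1}\!\int\rho_jg_j(p)\,dj\equiv G(p).$$

Regard the price as a continuous function $p(\alpha,\xi)$ on $\mathbb R^{2N}$, so that $G(p(\alpha,\xi))=\xi$. For fixed $\alpha$, the map $p(\alpha,\cdot)$ is a continuous injection of $\mathbb R^N$ into itself. By Brouwer's invariance of domain theorem, its image is open.

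Fix $(\alpha,\xi)$. For $\tilde\alpha$ near $\alpha$, it follows that $p(\tilde\alpha,\xi)=p(\alpha,\tilde\xi)$ for some $\tilde\xi$. Applying $G$ gives $\tilde\xi=\xi$. Thus $p(\cdot,\xi)$ is locally constant, and hence constant. The price is a continuous injective function of $\xi$ and carries the same information as $\xi$.

Almost surely, then, investor $j$'s posterior is Gaussian with precision $\Theta_j=I+K_j+K\Sigma^{-1}K$ and mean $\Theta_j^{-1}(y_j+K\Sigma^{-1}\xi)$. Her demand is $\rho_j(y_j+K\Sigma^{-1}\xi-\Theta_jp)$. Market clearing gives (1) almost everywhere, and continuity gives it everywhere.

Conversely, $I+K\Sigma^{-1}=(\Sigma+K)\Sigma^{-1}$ is invertible. So (1) reveals $\xi$, and these beliefs and demands make it a price equilibrium.

From (1), $\Theta(\alpha-p)=\alpha+(I+K\Sigma^{-1})u+m$. Its second moment is

$$I+\Sigma+2K+K\Sigma^{-1}K+mm'=\Theta+K+C,$$

which proves (2).

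Finally, let $e_j=E[\alpha-p\mid y_j,p]$. The certainty equivalent of trading is $\frac{\rho_j}2e_j'\Theta_je_j$, and $E[e_je_j']=W-\Theta_j^{-1}$. Its expectation is $\frac{\rho_j}{2}(\operatorname{tr}(W\Theta_j)-N)$, which has the stated form. ∎

### 7.2 Proof of Lemma 2

Given $K_j$, put $k=|I+K_j|-1$. Expanding the determinant in eigenvalues gives $\operatorname{tr}K_j\le k$, with equality exactly when $K_j$ has rank at most one. Hence

$$\operatorname{tr}(WK_j)\le\mu\operatorname{tr}K_j\le\mu k.$$

Both inequalities bind exactly when $K_j=kvv'$ for a unit eigenvector $v$ for $\mu$. The cost depends only on $k$, so it remains to maximize over $k$. ∎

### 7.3 Proof of Theorem 1

*Step 1: the attended subspace.* Let $K$ satisfy (3), let $U$ be its range, and put $\hat H=K+K\Sigma^{-1}K$. The matrices $\hat H$ and $K$ have the same kernel. So $\Theta=I+\hat H$ preserves $U$ and is the identity on $U^\perp$. The symmetric matrix $W$ equals $\mu I$ on $U$, so it also preserves both subspaces. By (2), so does

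$$C=\Theta W\Theta-\Theta-K .$$

On $U^\perp$ we have $I+C=W\preceq\mu I$. On $U$ we have $\mu\Theta^2=\Theta+K+C$, which rearranges to

$$I+C-\mu I=\mu\hat H^2+2(\mu-1)\hat H+(\hat H-K).$$

If $\mu\ge1$, the right side is positive definite on $U$. If $\mu<1$, the left side is positive definite because $C\succ0$.

Thus the eigenvalues of $I+C$ exceed $\mu$ on $U$ and are at most $\mu$ on $U^\perp$. It follows that $U=\operatorname{span}(q_1,\dots,q_r)$ and that (5) holds. If $r=0$, the only candidate is $K=0$, and it satisfies (3). Assume now that $r\ge1$.

*Step 2: change of variables.* Write $K=QXQ'$. Then $\hat H=QHQ'$, where

$$H=X+X\Sigma_r^{-1}X.\tag{8}$$

With $Y=\Sigma_r^{-1/2}X\Sigma_r^{-1/2}$, this reads $\Sigma_r^{-1/2}H\Sigma_r^{-1/2}=Y+Y^2$. Hence (8) is a bijection of the positive semidefinite cone, with inverse $X=\Phi(H)$. The map $\Phi$ is continuous, monotone and concave. It satisfies $0\preceq\Phi(H)\preceq H$ and preserves positive definiteness.

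For any $K=QXQ'$ with $X\succeq0$, the matrix $W(K)$ is block diagonal and equals $I+C\preceq\mu I$ on the orthogonal complement of the range of $Q$. It equals $\mu I$ on the range of $Q$ exactly when

$$\mu(I+H)^2=D+H+\Phi(H),\tag{9}$$

that is, when $H=T(H)$. Together with Step 1, this shows that solutions of (3) correspond one to one with positive semidefinite fixed points of $T$.

*Step 3: the fixed point.* We use the standard argument for concave operators (Krasnosel'skii, 1964). The map $T$ is continuous, monotone and concave. Since $D\succ\mu I$, we have $T(0)\succ0$. Also

$$T(sI)\preceq sI\quad\text{whenever}\quad \mu(1+s)^2\ge d_1+2s,\tag{10}$$

which holds for all large $s$. So $H_n=T^n(0)$ increases, is bounded, and converges to a fixed point.

Let $H\succeq0$ be any fixed point. Monotonicity gives $H_n\preceq H$. Choose $\epsilon\in(0,1)$ with $T(0)\succeq\epsilon H$, and put $t_n=1-(1-\epsilon)^n$. If $H_n\succeq t_nH$, then

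$$H_{n+1}\succeq T(t_nH)\succeq t_nH+(1-t_n)T(0)\succeq t_{n+1}H .$$

By induction, $0\preceq H-H_n\preceq(1-\epsilon)^nH$. This proves uniqueness and geometric convergence, and completes (a) and (b).

We record a comparison principle:

$$\tilde H\succeq0\ \text{ and }\ T(\tilde H)\succeq\tilde H\quad\Longrightarrow\quad\tilde H\preceq H.\tag{11}$$

Indeed, the iterates from $\tilde H$ increase and are bounded by (10), so they converge to the unique fixed point.

*Step 4: dependence on $\mu$.* By (10), $K(\mu)$ is locally bounded on $(0,\infty)$. Conditions (3) are closed in $(\mu,K)$, so uniqueness implies continuity.

Take $\mu_1<\mu_2$ with the same $r\ge1$. Denote the corresponding maps by $T_1,T_2$ and their fixed points by $H^{(1)},H^{(2)}$. Then

$$T_1(H^{(2)})\succ T_2(H^{(2)})=H^{(2)}.$$

By (11), $H^{(1)}\succeq H^{(2)}$, and the two differ. Since $\Phi$ is monotone and injective, $K(\mu_1)\succeq K(\mu_2)$ with strictly larger trace. The same ordering holds for $\Theta=I+QHQ'$. Continuity extends these comparisons across the finitely many values at which $r$ changes.

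Finally, $K(d_1)=0$. As $\mu\to0$, $H\succeq T(0)$ grows without bound, so $\operatorname{tr}K(\mu)\to\infty$ by (8). ∎

### 7.4 Proof of Theorem 2

The objective defining $B_j(\mu)$ is upper semicontinuous in $k$ and equals zero at $k=0$. It tends to $-\infty$ as $k\to\infty$, uniformly for $\mu\le d_1$. So the sets $B_j(\mu)$ are nonempty, compact and uniformly bounded on $(0,d_1]$. Passing to the limit in the optimality inequalities shows that $B_j$ has a closed graph.

If $\mu_1<\mu_2$, adding the two optimality inequalities gives $\max B_j(\mu_1)\le\min B_j(\mu_2)$. Hence $\max\mathcal S(\mu_1)\le\min\mathcal S(\mu_2)$. Since $\operatorname{tr}K(\mu)$ is strictly decreasing, there is at most one $\mu^*$.

The sets

$$\{\mu:\operatorname{tr}K(\mu)\ge\min\mathcal S(\mu)\},\qquad\{\mu:\operatorname{tr}K(\mu)\le\max\mathcal S(\mu)\}$$

are closed in $(0,d_1]$ and cover it. The first contains all small $\mu$ and the second contains $d_1$. By connectedness they intersect, so $\mu^*$ exists.

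In any equilibrium, let $\mu$ be the largest eigenvalue of $W$. By Lemma 2, $K$ satisfies (3) and $\operatorname{tr}K\in\mathcal S(\mu)$. Equation (5) gives $\mu\le d_1$. Hence $\mu=\mu^*$ and $K=K(\mu^*)$, and Lemma 1 determines the price.

For existence, divide each type between $\min B_j(\mu^*)$ and $\max B_j(\mu^*)$ so that $\rho^{-1}\int\rho_jk_j\,dj=\operatorname{tr}K(\mu^*)$. If this trace is positive, write $K(\mu^*)=\sum_{i\le r}x_iv_iv_i'$ with orthonormal $v_i$. In each group, assign the fraction $x_i/\operatorname{tr}K(\mu^*)$ to direction $v_i$.

The aggregate is $K(\mu^*)$. By (5), $\mu^*$ is the largest eigenvalue of $W$ and each $v_i$ is an eigenvector for it. Every choice is optimal by Lemma 2. With fixed capacities, $B_j(\mu)=\{e^{2\bar\kappa_j}-1\}$, which gives (6). ∎

### 7.5 Proof of Corollary to Theorem 2

We have $M_0=L(I+C)L'$. Putting $M=LYL'$, the problem is to minimize the strictly convex function $\operatorname{tr}Y-\mu^*\ln|Y|$ subject to $0\prec Y\preceq I+C$. By (5), $Y=W$ is feasible, and $\Lambda=\mu^*W^{-1}-I$ satisfies $\Lambda\succeq0$ and $\Lambda(I+C-W)=0$. These are the Kuhn–Tucker conditions. ∎

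### 7.6 Proof of Theorem 3

*Part (a).* By (6) and Theorem 1(c), $\mu^*$ is strictly decreasing in $k$, and $d_i>\mu^*$ exactly when $\bar k_i<k$. The orderings follow from Theorem 1(c) and (5).

*Part (b).* Either change replaces $(\Sigma,C)$ by $(t\Sigma,tC)$ for some $t>1$ and leaves $k$ unchanged. Thresholds with $d_i=d_1$ remain zero.

For any other $i$, put $c=d_i-1>0$, let $r$ count the eigenvalues above $d_i$, and write $C_r=D-I$. After the change, the threshold is $\operatorname{tr}\Phi_t(H_t)$, where $\Phi_t(H)=t\Phi(H/t)$ and $H_t$ is the fixed point of

$$T_t(H)=\Big(\frac{I+H+\Phi_t(H)+tC_r}{1+tc}\Big)^{1/2}-I .$$

Concavity and $\Phi(0)=0$ give $\Phi_t\succeq\Phi$.

Let $H$ be the fixed point before the change, and put $X=\Phi(H)$ and $A=I+H+X$. Equation (9) with $\mu=1+c$ gives

$$C_r-c(I+H)^2=(I+H)^2-A=H^2+H-X\succeq0 .$$

Hence $C_r\succeq c(I+H)^2\succeq cA$, and

$$\frac{A+tC_r}{1+tc}-\frac{A+C_r}{1+c}=\frac{(t-1)(C_r-cA)}{(1+tc)(1+c)}\succeq0 .$$

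It follows that $T_t(H)\succeq H$. By (11), $H_t\succeq H$, so $\Phi_t(H_t)\succeq\Phi(H)$. Taking traces proves the claim.

*Part (c).* As $k\to\infty$, $\mu=\mu^*\to0$, and eventually $\mu\Theta^2=\Theta+K+C$. Since $K\preceq\Theta$ and $I\preceq\Theta$, this gives $\|\Theta\|\le(2+\|C\|)/\mu$. Since $K^2\preceq\|\Sigma\|\Theta$, the matrix $\sqrt\mu K$ is bounded. Therefore

$$0\prec(\mu\Theta)^2-\mu\Theta=\mu(K+C)\to0 .$$

All eigenvalues of $\mu\Theta$ thus exceed one and tend to one. Any limit point $Y\succeq0$ of $\sqrt\mu K$ satisfies $Y\Sigma^{-1}Y=I$, so $Y=\Sigma^{1/2}$. Dividing by the trace gives the result. ∎

### 7.7 Proof of Theorem 4

*Part (a).* The directions followed must span the range of $K$. The profile in Section 7.4 uses $r$ orthogonal directions, and the corresponding combinations of $\alpha\sim N(0,I)$ are independent.

*Part (b).* If every signal loads on an eigenvector of $C$, then $K$ commutes with $C$. Conversely, if they commute, a common eigenbasis can be used in Section 7.4. So we must show that $X=\Phi(H)$ commutes with $D$ exactly when $\Sigma_r$ does.

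If $\Sigma_r$ and $D$ commute, then all iterates $T^n(0)$, and hence $X$, are diagonal in a common eigenbasis of the two.

If $X$ and $D$ commute, write (9) as

$$\mu(I+H)^2-(I+H)=X+D-I\succ0.$$

The equation $\mu\theta^2-\theta=s$ has one positive root for each $s>0$. So $I+H$ is a function of $X+D-I$ and commutes with $D$. Then so does $\Sigma_r^{-1}=X^{-1}(H-X)X^{-1}$.

*Part (c).* A change of basis keeps the prior $I$ diagonal exactly when it is orthogonal up to rescaling coordinates. So the market decouples exactly when $K$ and $\Sigma$ commute.

Suppose they do. Then $\Sigma$ and $C$ both preserve the range $U$ of $K$, and so does $mm'$. Hence $m\perp U$ or $m\in U$. In the first case $Km=0$. In the second, $mm'$ equals $\mu\Theta^2-\Theta-K-\Sigma$ on $U$ and zero on $U^\perp$. It therefore commutes with $\Sigma$, so $m$ is zero or an eigenvector of $\Sigma$.

Conversely, if $Km=0$ then $\Sigma=C$ on $U$, and if $m$ is an eigenvector of $\Sigma$ then $\Sigma$ commutes with $C$. In both cases $\Sigma$ preserves $U$, and $\Sigma_r=Q'\Sigma Q$ commutes with $D$. As in (b), $X$ then commutes with $\Sigma_r$, so $K$ commutes with $\Sigma$. ∎

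### 7.8 Proof of Theorem 5

For the ball of radius $\sqrt k$, $\mathcal K=\{K\succeq0:\operatorname{tr}K\le k\}$. Condition (7) then says that $K$ satisfies (3) for some $\mu$ and has trace $k$. Theorem 1 gives exactly one such $K$.

For the converse, we may choose $S=\Sigma^{-1}\succ0$ and $m$ freely. Distinct aggregates give distinct price functions, because the level sets of (1) are those of $K\alpha-u$.

*Finite menus.* Since $v'Wv$ is convex in $v$, optimality need only be checked against vertices of the polytope $\operatorname{conv}\mathcal V$. Take an edge $[a,b]$ and a vector $w_0$ exposing it, scaled so that $a'w_0=b'w_0=1$. Then $a$ and $b$ are linearly independent, and $|v'w_0|<1$ for all vertices other than $\pm a,\pm b$.

Put $K_\delta=(1-\delta)aa'+\delta bb'$, $\Theta_\delta=\Theta(K_\delta)$, $s=a'Sa$ and $\tau=a'Sb$. Then $\Theta_0=I+(1+s)aa'$ and

$$\frac{d}{d\delta}\Theta_\delta w_0\Big|_{\delta=0}=\tau(a+b)+b-a-2sa .$$

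The function $(a-b)'\Theta_0^{-1}\Theta_\delta w_0$ vanishes at $\delta=0$. For fixed $s$, its derivative there is affine in $\tau$, with slope $a'\Theta_0^{-1}a-b'\Theta_0^{-1}b$. As $s\to\infty$, this slope tends to minus the squared distance from $b$ to $\operatorname{span}(a)$.

Fix $s$ so that the slope is negative, and then $\tau$ so that the derivative is positive. Taking $b'Sb$ large, choose $S\succ0$ with these values. For a small $\delta>0$, now fixed, the vector $w_1=\Theta_0^{-1}\Theta_\delta w_0$ is close to $w_0$ and satisfies

$$a'w_1>|v'w_1|\quad\text{for all vertices }v\ne\pm a.\tag{12}$$

Let $V=\Theta_\delta^{-1}(\Theta_\delta+K_\delta+\Sigma)\Theta_\delta^{-1}$, and take $f$ with $a'f=1$ and $b'f=0$. For large $n$, choose $\epsilon_n\to0$ so that

$$(n+\epsilon_n)^2+a'Va=n^2+b'Vb.$$

Set $x_n=nw_0+\epsilon_nf$ and $m=\Theta_\delta x_n$.

Then $W(K_\delta)=V+x_nx_n'$ gives $a$ and $b$ equal value. For large $n$ it gives less to every vertex other than $\pm a,\pm b$. So $K_\delta$ satisfies (7). Also $W(K_0)/n^2\to w_1w_1'$, so by (12) $K_0$ satisfies (7) for large $n$. These are two equilibria of the same economy.

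*Strictly convex menus.* For $w\ne0$, let $v(w)$ be the unique maximizer of $v'w$ over $\mathcal V$. It is the gradient of the support function. If $v(w)$ were always parallel to $w$, the support function would be constant on the unit sphere and $\mathcal V$ would be a ball. So choose $w^*$ not parallel to $a=v(w^*)$. Then $m_0=w^*+2aa'w^*$ is not parallel to $a$.

The function $\phi(w)=\frac12\max_{v\in\mathcal V}(v'w)^2$ is convex and differentiable, with gradient $v(w)v(w)'w$ for $w\ne0$. For $h>0$, the equation

$$w+h\nabla\phi(w)=m_0\tag{13}$$

has a unique solution $w_h\neq0$, the minimizer of $\frac12|w-m_0|^2+h\phi(w)$. Write $v_h=v(w_h)$, so that $v_2=a$.

Since $h\phi(w_h)\le\frac12|m_0|^2$, we have $w_h\to0$ as $h\to\infty$. By (13), $v_h$ is parallel to $m_0-w_h$. Hence there is $h_3>2$ such that $b=v_{h_3}$ is not parallel to $a$.

Choose $S\succ0$ with $a'Sa<1$ and $b'Sb>h_3$, and then $h_4>1+\max_{\mathcal V}v'Sv$. The function

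$$g(h)=1+v_h'Sv_h-h$$

has signs $+,-,+,-$ at the increasing points $1,2,h_3,h_4$.

Let $J$ be one of the three closed intervals between consecutive points, and let $\sigma$ be the sign of $g$ at its left endpoint. Set $m=nm_0$ and $\eta(K)=1+\operatorname{tr}(SK)$. For $(h,K)\in J\times\mathcal K$ define

$$\tilde\Theta=I+\frac{h}{\eta(K)}(K+KSK),\qquad \tilde W=\tilde\Theta^{-1}(\tilde\Theta+K+\Sigma+n^2m_0m_0')\tilde\Theta^{-1}.$$

If $K$ has rank one, then $\tilde\Theta=I+hK$. If $h=\eta(K)$, then $\tilde W=W(K)$.

With $\pi_J$ the projection onto $J$, consider the correspondence

$$(h,K)\mapsto\big\{\pi_J\big(h+\sigma(\eta(K)-h)\big)\big\}\times\arg\max_{X\in\mathcal K}\operatorname{tr}(\tilde WX).$$

It has a closed graph and nonempty convex values on a compact convex set. By Kakutani's theorem it has a fixed point $(h^{(n)},K^{(n)})$.

Let $(h,K)$ be any limit point as $n\to\infty$, and put $w=\tilde\Theta(h,K)^{-1}m_0\ne0$. Along the subsequence $\tilde W/n^2\to ww'$, so $K$ maximizes $w'Xw$ over $\mathcal K$. Hence $K=v(w)v(w)'$ and $\tilde\Theta=I+hK$. Thus $w$ solves (13), and $\eta(K)-h=g(h)$.

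The first coordinate of the fixed point now gives $h=\pi_J(h+\sigma g(h))$. The signs of $g$ exclude both endpoints of $J$.

So for all large $n$, $h^{(n)}$ is interior to $J$, which forces $h^{(n)}=\eta(K^{(n)})$. Then $K^{(n)}$ satisfies (7). The three intervals have disjoint interiors, so for a common large $n$ we obtain three equilibria with distinct values of $\eta(K)$. ∎
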